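# The null distribution of the covariance ratio scan via random matrix theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ryan and Killick detect a change in covariance by maximising a ratio matrix statistic over candidate changepoints. Their limit theorem covers one candidate at a time. We find the null distribution of the whole scan, for centred data whose standardised coordinates are independent with a common fourth moment. Under their assumptions (four moments, a Lindeberg condition, and dimension $p$ proportional to the length $n$), the trimmed scan converges to an explicit Gaussian process. If all moments are bounded, $p$ is at least a power of $n$, and $p/n$ is bounded by a constant below $1/2$, then the Gaussian approximation of the maximum holds for every minimum segment length $\ell>p$. Under these conditions the normalised maximum has a Gumbel limit whenever $2\log(n/\ell)+\frac{28}{9}\log\{\ell/(\ell-p)\}$ diverges.

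*Keywords:* changepoint, ratio matrices, functional central limit theorem, Darling–Erdős theorem

## 1 Introduction

A change in the way variables move together can reveal an event that their means do not. Ryan and Killick (2021), for example, use the covariance of pixel intensities to detect water on a soil surface. At each candidate changepoint they compare the sample covariances on either side through their ratio, which removes the unknown covariance under the null hypothesis. They report a change when the largest standardised comparison exceeds a threshold.

Choosing this threshold requires the distribution of a maximum of strongly dependent statistics. The main theorem of Ryan and Killick, derived from Zheng (2012), gives asymptotic normality at a single candidate. They therefore use a Bonferroni correction, and leave open how to account for the dependence.

Process limits are known for other statistics. Aue et al. (2009) treat fixed dimension, and Dörnemann and Dette (2024a) treat spectral statistics of one growing sample. The closest work is Dörnemann and Dette (2024b), who obtain the limit of the likelihood ratio scan. They assume i.i.d. continuous entries with more than eight moments, $p/n\to y>0$, and segments of length at least $t_0n$ with $t_0>y$. Bao et al. (2026) study ratio matrices online, with a fixed reference sample and $4+\delta$ moments. Borodin and Gorin (2015) describe the joint fluctuations of the Jacobi corners process, which is related to nested ratio matrices of Gaussian data. To our knowledge, no earlier result gives the null law of the Ryan–Killick maximum, or allows its segments to be as short as $p+1$.

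Section 2 defines the scan. Section 3 states a functional limit theorem under the assumptions of Ryan and Killick, and then two theorems which, under stronger moment conditions, allow $p/n\to0$ and any minimum segment length. Section 4 draws the consequences for the test. The proofs are in the appendices.

## 2 Two Sample Tests for the Covariance

Under the null hypothesis we observe $\Sigma^{1/2}x_1,\dots,\Sigma^{1/2}x_n\in\mathbb R^p$, where $\Sigma$ is positive definite and the $x_i$ are independent with mean zero and identity covariance. Let $X=(x_{ij})$ be the $n\times p$ matrix with rows $x_i^T$. We write $1$ for an identity matrix.

An integer $p<t<n-p$ splits the data into two *segments*, $I=\{1,\dots,t\}$ and $I^c$. For either segment put
$$S_I=\frac1{|I|}\sum_{i\in I}x_ix_i^T,\qquad U_I=\operatorname{tr}(S_I^{-1}S_{I^c}-1)^2 .$$
If $\lambda_j$ are the eigenvalues of $S_{I^c}^{-1}S_I$, the statistic of Ryan and Killick is
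$$T(t)=\sum_{j=1}^p\{(1-\lambda_j)^2+(1-\lambda_j^{-1})^2\}=U_I+U_{I^c}.$$
The eigenvalues are the same when computed from the observations, so $\Sigma$ plays no further role. We set $T(t)=0$ if either matrix is singular. For a minimum segment length $p<\ell\le n/2$, the candidates are
$$\mathcal T(\ell)=\{\ell,\ell+1,\dots,n-\ell\}.$$

## 3 Random Matrix Theory

The dimension, the minimum segment length and the laws of the entries may depend on $n$.

**Assumption 3.1.** The $x_{ij}$ are independent, with mean $0$, variance $1$ and fourth moment $1+\kappa$, for a fixed $\kappa\ge0$. For each $\epsilon>0$,
$$n^{-2}\sum_{i,j}\mathbb E\,x_{ij}^4\mathbf 1(|x_{ij}|\ge\epsilon\sqrt n)\to0 .$$

**Assumption 3.2.** $p/n\to y\in(0,1/2)$.

Together with $t/n\to v\in(y,1-y)$, these are the assumptions of Ryan and Killick. Our second set of conditions asks more of the entries and less of the dimension.

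**Assumption 3.3.** Assumption 3.1 holds, and $\sup_{n,i,j}\mathbb E|x_{ij}|^q<\infty$ for every $q$. There are constants $c_*>1$ and $y_0<1/2$ with $n^{1/c_*}\le p\le y_0n$.

For a segment $I$ let $n_1=|I|$ and $n_2=n-n_1$, and put
$$y_1=\frac p{n_1},\quad y_2=\frac p{n_2},\quad h=\sqrt{y_1+y_2-y_1y_2},\quad \varphi=\frac1{1-y_1},\quad a=h^2\varphi+y_1,\quad b=\frac n{n_2}.$$
The centring for $U_I$ is
$$\mu_I=\varphi^2\{p(h^2\varphi+y_1^2)+2y_1\varphi a+(y_1^2+h^2)\varphi^2+(\kappa-2)(2y_1a+y_1+y_2)\}.\tag{1}$$
Primes refer to a second segment $I'$, which may come from a different candidate. Put
$$\theta=p\Big(\frac{|I\cap I'|}{|I||I'|}-\frac1n\Big),\qquad \chi=\frac{\theta}{1-p/n-\theta},\qquad\psi=\chi(1+\chi),$$
$$\Gamma(I,I')=4\varphi^2\varphi'^2bb'\{2\psi(a+\chi b)(a'+\chi b')+\psi^2bb'+(\kappa-2)\theta aa'\}.\tag{2}$$
By Lemma A.2 there is a centred Gaussian family $(G_I)$ with covariance $\Gamma$. For $I=\{1,\dots,t\}$ define $\mu(t)=\mu_I+\mu_{I^c}$, $\sigma^2(t)=\operatorname{Var}(G_I+G_{I^c})$ and
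$$\tilde T(t)=\frac{T(t)-\mu(t)}{\sigma(t)},\qquad Z(t)=\frac{G_I+G_{I^c}}{\sigma(t)}.$$
The covariance of $Z(s)$ and $Z(t)$ depends only on $\kappa$, $p/n$, $s/n$ and $t/n$. Substituting $y,v,v'$ for these ratios defines a continuous centred Gaussian process $Z_y(v)$ on $(y,1-y)$.

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, for every $t_0\in(y,1/2)$, the process $v\mapsto\tilde T(\lfloor nv\rfloor)$ converges weakly to $Z_y$ in $D[t_0,1-t_0]$. In particular, if $\ell/n\to t_0$, then*
$$\max_{\mathcal T(\ell)}\tilde T\ \xrightarrow{d}\ \max_{[t_0,1-t_0]}Z_y .$$

The one-dimensional marginals give the theorem of Ryan and Killick, with corrected constants. Their arXiv version omits the terms in $\kappa-2$. When $\kappa=2$, its order-one mean is twice ours, and the cross term in its variance also differs. As a check, setting $y_1=0$ in (1) gives $(p-1+\kappa)y_2$, which is exactly $\mathbb E\operatorname{tr}(S_{I^c}-1)^2$.

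The next theorem needs no trimming.

**Theorem 3.2.** *Under Assumption 3.3, let*
$$d_n(\ell)=\sup_x\Big|\mathbb P\Big(\max_{\mathcal T(\ell)}\tilde T\le x\Big)-\mathbb P\Big(\max_{\mathcal T(\ell)}Z\le x\Big)\Big|.$$
*Then $\max_{p<\ell\le n/2}d_n(\ell)\to0$. Moreover, with $C$ depending only on the constants in Assumption 3.3,*
$$d_n(\ell)\le C(\log n)^{9/8}\min(p,\ell-p)^{-1/16}.\tag{3}$$

For long scans there is a closed form, of the type found by Darling and Erdős (1956) for partial sums.

**Theorem 3.3.** *Suppose that Assumption 3.3 holds, that $p<\ell\le n/2$, and that*
$$L=2\log\frac n\ell+\frac{28}9\log\frac{\ell}{\ell-p}\to\infty .$$
*Then, for every real $x$,*
$$\mathbb P\Big(\sqrt{2\log L}\,\max_{\mathcal T(\ell)}\tilde T\le x+2\log L+\tfrac12\log\log L-\tfrac12\log\pi\Big)\to\exp(-e^{-x}).\tag{4}$$

The two terms of $L$ come from different parts of the scan. Measure time by
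$$u(t)=\log\frac{t-p}{n-p-t}.$$
Where both segments are much longer than $p$, the process $Z$ is nearly stationary with correlation $e^{-|u|}$. Where one segment is only slightly longer than $p$, its correlation is nearly $\frac49e^{-|u|}+\frac59e^{-2|u|}$. The latter decays at rate $14/9$ at the origin, and it occurs at both ends of the data.

## 4 Practical Considerations

### 4.1 Threshold for Detecting a Change

Under Assumption 3.3, using the $(1-\alpha)$ quantile of $\max_{\mathcal T(\ell)}Z$ as the threshold gives a test whose size tends to $\alpha$. This quantile can be simulated from (2). Since $L\le\frac{28}9\log n$, it is at most $(1+o(1))\sqrt{2\log\log n}$. The Bonferroni threshold is asymptotic to $\sqrt{2\log n}$, so its size, when applied to $\tilde T$, tends to zero.

The fourth moment matters. When $y_1$ and $y_2$ are small, omitting the last term of (1) shifts $\tilde T$ by about $(\kappa-2)/2$. This is three standard deviations for exponential or $t_5$ entries, which may explain the false positive rates that Ryan and Killick report for these laws. In Theorem 3.1 a consistent estimator may replace $\kappa$, because $\mu$ and $\sigma^2$ are affine in $\kappa$ with bounded slopes.

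### 4.2 Minimum Segment Length

The recommended choice $\ell=4p$ gives $L=2\log(n/p)+O(1)$. The choice $\ell=p+1$ gives $L=2\log n+\frac{10}9\log(p+1)$. In the second case we use only that the first and last few statistics are bounded in probability, while the maximum slowly diverges. Convergence may therefore be very slow, and (3) suggests keeping $\ell-p$ large in practice.

### 4.3 Multiple Changepoints

Binary segmentation reports a change only if its first scan rejects. The threshold of Section 4.1 therefore also calibrates the probability that it reports any change under the null hypothesis.

## 5 Conclusion

We have extended the pointwise limit for the ratio statistic to a process limit under the same assumptions. Under Assumption 3.3 we have also found the law of the maximum for every minimum segment length above $p$. All the results concern the null hypothesis with known mean. We do not claim that the moment condition in Assumption 3.3 or the rate (3) is optimal.

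## A Auxiliary Results

We obtain $U_I$ from two Taylor coefficients of a weighted log-determinant, which we expand one variable at a time. This expansion is Girko's method of perpendiculars; Dörnemann and Dette (2024b) also use a martingale decomposition of log-determinants. We change the weights at each step so as to cancel the drift, a discrete analogue of the method of characteristics (see Huang and Landon, 2019). For fixed positive weights, related log-determinant limits are due to Hachem et al. (2008). Our comparison arguments follow Lindeberg's method, as in Chatterjee (2006).

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm. We use the Burkholder, Burkholder–Rosenthal and Efron–Stein inequalities, and the following standard facts.

**(F1)** Let $\xi$ have independent standardised entries with bounded moments of order $2q\ge4$. Then $\|\xi^TM\xi-\operatorname{tr}M\|_q\le C_q\|M\|_F$ (Whittle, 1960). If the fourth moments equal $1+\kappa$ and $M,M'$ are symmetric, then
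$$\operatorname{Cov}(\xi^TM\xi,\xi^TM'\xi)=2\operatorname{tr}MM'+(\kappa-2)\sum_iM_{ii}M'_{ii}.$$

**(F2)** Suppose a separable process on a subset of $\mathbb R$ satisfies $\|Y_u-Y_v\|_8\le C|u-v|^r$ for $|u-v|\le1$, with $r>1/8$. Its oscillation on an interval of length $\delta\le1$ then has $L^8$ norm $O(\delta^r)$ (van der Vaart and Wellner, 1996, Theorem 2.2.4). If also $\|Y_u\|_8\le C$, then its maximum modulus over $W$ unit intervals is $O_P(W^{1/8})$.

**(F3)** For $B\ge1$, call $\Phi:\mathbb R^d\to[0,1]$ *$B$-smooth* if, for $r=1,2,3$, the absolute values of its partial derivatives of order $r$ sum to at most $B^r$. For $0<\epsilon\le1$, a smooth step applied to the log-sum-exp function gives such a $\Phi$ with $B=C\log(2d)/\epsilon$ and
$$\mathbf 1(\max\le x)\le\Phi\le\mathbf 1(\max\le x+\epsilon).$$
The maximum of $d$ jointly Gaussian standard normal variables lies in a given interval of length $\epsilon$ with probability at most $C\epsilon\sqrt{\log 2d}$. See Chernozhukov et al. (2015) for both statements.

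**(F4)** Let $Y$ be a continuous stationary standard Gaussian process whose correlation is $1-\lambda|u|+o(|u|)$ at zero and decays exponentially. If $x\to\infty$ and $\lambda Hxe^{-x^2/2}/\sqrt{2\pi}\to\tau\in[0,\infty)$, then $\mathbb P(\max_{[0,H]}Y\le x)\to e^{-\tau}$. This is Pickands' theorem (Leadbetter et al., 1983, Section 12.3).

**Lemma A.1.** *Let $Y$ be an $m\times j$ matrix, $j\le m$, with independent standardised entries and bounded fourth moments.*

1. *For all $\epsilon>0$, $\mathbb P\{s_{\min}(Y)\le\epsilon(\sqrt{m+1}-\sqrt j)\}\le(C\epsilon)^{m-j+1}+e^{-cm}$.*
2. *For each $q$, $\mathbb P(\|Y\|>C_q\sqrt m,\ \max|Y_{il}|\le2\sqrt m)\le C_qm^{-q}$. If all moments are bounded, then $\mathbb P(\|Y\|>C\sqrt m)\le C_qm^{-q}$ with $C$ independent of $q$.*

*Proof.* Part 1 is Theorem 2 of Dabagia and Fernandez (2024), which extends a theorem of Rudelson and Vershynin.

For part 2 write $Y=Y'+Y''$, where $Y'$ keeps the entries of modulus at most $m^{2/5}$. Then $\|\mathbb EY'\|_F\le C$, and $\mathbb E\|Y'-\mathbb EY'\|\le C\sqrt m$ by Latała (2005). Talagrand's convex concentration inequality gives $\mathbb P(\|Y'\|>C\sqrt m)\le4\exp(-cm^{1/5})$.

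The probability that some row or column of $Y''$ has $r$ nonzero entries is at most $2m(Cm^{-3/5})^r$. Outside this event $\|Y''\|\le r\max|Y_{il}|$, and we take $r$ large. If all moments are bounded, then $\mathbb P(Y''\ne0)\le C_qm^{-q}$. ∎

### A.1 The Gaussian process

We work with formal series in $z$ modulo $z^3$, and write $f^{[r]}$ for the coefficient of $z^r$. A second segment uses a second variable $w$, also modulo $w^3$. For a segment $I$ define
$$\alpha=\frac{\mathbf 1_I}{n_1},\qquad\beta=\frac{\mathbf 1_{I^c}}{n_2}-\frac{\mathbf 1_I}{n_1},\qquad\nu=\alpha+z\beta,\qquad\mathcal L_If=2\varphi^2(af^{[1]}-f^{[2]}).$$
For two segments let $\Pi=\langle\nu(z),\nu'(w)\rangle$. We often use $y_1,y_2\le h^2\le1$, $by_1=y_1+y_2$ and $a\le2h^2\varphi$.

**Lemma A.2.** *The kernel $\Gamma$ is positive semidefinite, and*
$$\Gamma(I,I')=\mathcal L_I\mathcal L_{I'}\{-2\log(1-p\Pi)+(\kappa-2)p\Pi\}.\tag{5}$$
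*For either segment of $t$ we have $\sigma(t)\ge h^2\varphi^4$. Finally, $\mathbb E\{Z(t)-Z(s)\}^2\le C|u(t)-u(s)|$.*

*Proof.* Since $\nu=\mathbf 1/n+(1-bz)(\alpha-\mathbf 1/n)$, we have $p\Pi=p/n+\theta(1-bz)(1-b'w)$. Hence
$$1-p\Pi=(1-p/n-\theta)(1+\chi bz)(1+\chi b'w)\Big(1-\psi\,\frac{bz}{1+\chi bz}\,\frac{b'w}{1+\chi b'w}\Big).$$
Only the last factor contributes mixed terms to the logarithm, and expanding it gives (5).

The expression in braces in (5) is $\sum_{r\ge1}c_r(p\Pi)^r$, with $c_1=\kappa$ and $c_r=2/r$ for $r\ge2$. This series converges coefficientwise because $p\langle\alpha,\alpha'\rangle<1$. With independent standard Gaussian tensors $\mathcal W_r$ we may therefore take
$$G_I=\sum_{r\ge1}\sqrt{c_r}\,\big\langle\mathcal W_r,\mathcal L_I(\sqrt p\,\nu)^{\otimes r}\big\rangle.\tag{6}$$

For the lower bound, project the $r$th tensor of $G_I+G_{I^c}$ onto $(\mathbf 1_I/\sqrt{n_1})^{\otimes r}$. For $r\ge2$ the result is
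$$y_1^{r/2}\{\mathcal L_I(1-z)^r+\mathcal L_{I^c}z^r\}\le-y_1^{r/2}\varphi^2r(r-1).$$
Since $r(r-1)^2\ge2\binom{r+1}3$, it follows that
$$\sigma^2(t)\ge2\varphi^4\sum_{r\ge2}r(r-1)^2y_1^r\ge4y_1^2\varphi^8 .$$
The shorter segment has the larger $\varphi$ and has $2y_1\ge h^2$. This proves the bound for both segments.

From (2),
$$\Gamma(I,I)=4\varphi^4\{2h^2\varphi^2(a+y_1\varphi)^2+h^4\varphi^4+(\kappa-2)(y_1+y_2)a^2\},\tag{7}$$
and each of its three terms is $O(h^4\varphi^8)$.

Let $\delta=|u(t)-u(s)|$; we may assume $\delta\le1$. Let $I\subset I'$ be the two left segments, or the two right segments, of $s$ and $t$. Then $\theta=pn_2'/(nn_1')$ and $\chi=\theta\varphi'$. Each of $n_1$, $n_2$ and $n_1-p$ changes by a factor $1+O(\delta)$ between $I$ and $I'$. The parameters in (2) are built from these and from $p,n$ by products, quotients and positive sums.

Thus each term of $\Gamma(I,I')$ and $\Gamma(I',I')$ is $1+O(\delta)$ times the corresponding term of (7). So $\operatorname{Var}(G_I-G_{I'})\le C\delta\sigma^2(t)$. Adding the left and right contributions and normalising proves the last claim. ∎

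**Lemma A.3.** *If $p\le y_0n$ and $L\to\infty$, then (4) holds with $Z$ in place of $\tilde T$.*

*Proof.* Put $W=\log^2L$ and $\epsilon=e^{-W}$. Within $\mathcal T(\ell)$ define
$$\mathcal T_1=\{1/\epsilon\le t-p\le\epsilon p\},\qquad\mathcal T_2=\{p/\epsilon\le t\le n-p/\epsilon\},\qquad\mathcal T_3=n-\mathcal T_1 .$$
For $t\le n/2$ we have $u(t)=\log\{(t-p)/n\}+O(1)$. So $u(\mathcal T_1)$ and $u(\mathcal T_3)$ span intervals of length $\log\{\ell/(\ell-p)\}+O(W)$, and $u(\mathcal T_2)$ spans one of length $2\log(n/\ell)+O(W)$. Here an empty set has length zero. Consecutive points of each set are $O(\epsilon)$ apart.

The remaining candidates are covered by $O(W)$ unit intervals in $u$. By (F2) their maximum is $O_P(W^{1/8})=o_P(\sqrt{\log L})$, so they can be discarded.

*The centre.* On $\mathcal T_2$ we have $h^2\le2\epsilon$, and (7) equals $4h^4+O(h^6)$. The term $r=2$ of (6) is $-2p\langle\mathcal W_2,\beta\otimes\beta\rangle$ up to $O(h^4)$ in $L^2$. Since $p|\beta|^2=y_1+y_2$, its variance is also $4h^4+O(h^6)$. By orthogonality, the other terms have total variance $O(h^6)$.

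The same holds for $I^c$, with $-\beta$ in place of $\beta$. Thus $Z(t)$ is within $O(\sqrt\epsilon)$ in $L^2$ of $-\langle\mathcal W_2,\beta\otimes\beta\rangle/|\beta|^2$. For $s\le t$ this gives
$$\operatorname{Cov}(Z(s),Z(t))=\frac{s(n-t)}{t(n-s)}+O(\sqrt\epsilon)=e^{u(s)-u(t)}+O(\sqrt\epsilon).$$

*The ends.* Take $s\le t$ in $\mathcal T_1$, with left segments $I\subset I'$. Then $\varphi\ge\varphi'\ge1/\epsilon$, while the right segments have variance $O(1)$ by (7). Up to factors $1+O(\epsilon)$ we have
$$b=b',\qquad a=\varphi,\qquad a'=\chi b'=\varphi',\qquad\psi b'^2=\varphi'^2 .$$
Also $\theta bb'=O(1)$. Therefore $\Gamma(I,I')=4\varphi^2\varphi'^5(4\varphi+5\varphi')(1+O(\epsilon))$. Since $\varphi'/\varphi=e^{u(s)-u(t)}(1+O(\epsilon))$,
$$\operatorname{Cov}(Z(s),Z(t))=\tfrac49e^{u(s)-u(t)}+\tfrac59e^{2(u(s)-u(t))}+O(\epsilon).$$
The set $\mathcal T_3$ is symmetric.

*Different sets.* For a short segment from $\mathcal T_1$ or $\mathcal T_3$, the term $r=2$ of (6) has $L^2$ norm $O(\varphi^3)=O(\epsilon\sigma)$. So correlations with $\mathcal T_2$ are $O(\sqrt\epsilon)$. The short segments from $\mathcal T_1$ and $\mathcal T_3$ are disjoint, so $\theta=\chi=-p/n$ and $\Gamma=O(\varphi^3\varphi'^3)$. Correlations between these two sets are therefore $O(\epsilon)$.

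Now take three independent stationary Gaussian processes with the correlations just found, on the three intervals. Choose a subgrid of $O(L^2)$ candidates with mesh $O(1/L)$ in $u$. By (F2), restricting either $Z$ or the stationary processes to this grid changes the maximum by $O_P(L^{-1/4})$.

On the grid, Gaussian interpolation shows that the two expectations of a $B$-smooth function differ by $O(B^2\sqrt\epsilon)$. This tends to zero for the functions in (F3) with accuracy $1/L$. So the two normalised maxima have the same limit.

The interval lengths, weighted by the rates $14/9$, $1$ and $14/9$, sum to $L+O(W)$. The level $x_L$ appearing in (4) satisfies $Lx_Le^{-x_L^2/2}/\sqrt{2\pi}\to e^{-x}$. Apply (F4) along subsequences on which the lengths divided by $L$ converge. ∎

### A.2 A martingale approximation

Assumption 3.3 holds for the rest of this appendix. Fix a segment $I$, and for $0\le j\le p$ put
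$$k_j=n_1-j,\qquad\varphi_j=n_1/k_j,\qquad K_j=p/\varphi_j,\qquad\omega_j=h\varphi_j .$$
Then $K_j\le\min(p,k_j)\le2K_j$, and
$$\sum_{i<j}K_i^{-1-r}\le4K_j^{-r}\qquad(r\ge1/4).\tag{8}$$
Indeed, for $r\le1$, comparison with an integral bounds $K_j^r$ times the sum by $\frac{n_1}{pr}\{1-(k_j/n_1)^r\}\le1/r$. The case $r>1$ follows from $r=1$.

Let $\xi_1,\dots,\xi_p$ be the columns of $X$. Let $X_j$ consist of the first $j$ columns, and let $\mathbb E_j$ denote expectation given $X_j$. With $P=\operatorname{diag}\mathbf 1_I$ and $b_0=n_1/n_2$, define
$$A_j=X_j^TPX_j,\qquad F_j=b_0A_j^{-1}X_j^T(1-P)X_j,$$
$$H_j=X_jA_j^{-1}X_j^T,\qquad R_j=1-H_jP,\qquad Q_j=PR_j .$$
The matrix $Q_j$ is the orthogonal projection onto the vectors supported on $I$ and orthogonal to the columns of $X_j$. It has rank $k_j$.

Let $\Omega_j$ be the event that, for all $1\le i\le j$, the matrix $A_i$ is invertible and
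$$\lambda_{\max}(F_i)\le C_0\varphi_i^2,\qquad\xi_i^TQ_{i-1}\xi_i\ge k_{i-1}/2 .$$
We have $\sqrt{n_1}-\sqrt i\ge k_i/(2\sqrt{n_1})$. So for a large fixed $C_0$, Lemma A.1, (F1) and a union bound give
$$\mathbb P(\Omega_j^c)\le C_qK_j^{-q}\quad\text{for every }q.\tag{9}$$

**Order notation.** At step $j$, the statement $Y=O(\epsilon)$ for a series $Y$ means
$$\|Y^{[r]}\mathbf 1_{\Omega_j}\|_q\le C_q\,\epsilon\,\omega_j^r\qquad(r=0,1,2;\ q\ge2).$$
We use $\Omega_{j+1}$ instead when $Y$ involves $\xi=\xi_{j+1}$. Norms of vectors and matrices are taken coefficientwise. For two segments we use both events and the weights $\omega_j^r\omega_j'^{r'}$.

These bounds multiply, by Hölder's inequality, and they remain valid at later steps. If $Y=O(1)$ and $Y^{[0]}$ has a bounded inverse, then $Y^{-1}=O(1)$. The conditionally centred terms below obey their bounds on $\Omega_j$. We multiply them by $\mathbf 1_{\Omega_j}$ before applying martingale inequalities.

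Define
$$D_j=\operatorname{diag}\Big(\frac{\nu_i}{1-j\nu_i}\Big),\qquad\Delta_j=\det(X_j^TD_jX_j)\prod_{i=1}^n(1-j\nu_i).$$
Let $N_j$ and $\tilde N_j$ be the values of $D-DX_j(X_j^TDX_j)^{-1}X_j^TD$ at $D=D_j$ and $D=D_{j+1}$. Put $\rho_j=\xi^T\tilde N_j\xi$. Then $\Delta_0=1$, $N_0=\operatorname{diag}\nu$ and $N_j^{[0]}=Q_j/k_j$. On $\Omega_{j+1}$ we have $\rho_j^{[0]}\ge1/2$.

**Lemma A.4.** *For $j<p$, whenever the inverses exist,*
$$\tilde N_j=N_j(1-N_j)^{-1},\qquad\Delta_{j+1}=\Delta_j\det(1-N_j)\rho_j,\qquad N_{j+1}=\tilde N_j-\frac{\tilde N_j\xi\xi^T\tilde N_j}{\rho_j}.\tag{10}$$
*The following bounds hold deterministically on $\Omega_j$:*
$$\|N_j\|,\|\tilde N_j\|=O(K_j^{-1}),\qquad\|N_j\|_F,\|\tilde N_j\|_F=O(K_j^{-1/2}),\qquad\operatorname{tr}N_j=O(1).\tag{11}$$

*Proof.* We have $D_{j+1}=D_j(1-D_j)^{-1}$. Apply the Woodbury identity and the matrix determinant lemma to
$$1-N_j=(1-D_j)+D_jX_j(X_j^TD_jX_j)^{-1}X_j^TD_j .$$
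They give $(1-N_j)^{-1}=1+\tilde N_j$ and
$$\det(1-N_j)\det(X_j^TD_jX_j)=\det(1-D_j)\det(X_j^TD_{j+1}X_j).$$
Taking the Schur complement for the new column yields (10).

For the bounds, put $v_1=j/n_1$, $v_2=j/n_2$ and $\mathcal E=b_0(1-P)-P$. Then $D_j=\varsigma_j(P+\zeta_j\mathcal E)/n_1$, where
$$\varsigma_j=\frac{1-(v_1+v_2)z(1-z)}{(1-v_1+v_1z)(1-v_2z)},\qquad\zeta_j=\frac{z(1-v_1+v_1z)}{1-(v_1+v_2)z(1-z)}.\tag{12}$$
Since $v_1,v_2\le h^2$ and $z=O(1/(h\varphi_j))$, we have $\varsigma_j=O(\varphi_j)$ and $\zeta_j=O(1/(h\varphi_j^2))$.

Drop the index $j$ from the matrices. From $N=R^TNR$ and $X^TPR=0$ we obtain
$$N=\frac{\varsigma_j}{n_1}(Q+\zeta_jM_1-\zeta_j^2M_2),$$
$$M_1=b_0R^T(1-P)R-Q,\qquad M_2=b_0^2R^T(1-P)H(1-P)R .$$
Let $f_1\ge\dots\ge f_j$ be the eigenvalues of $F_j$. The min-max principle gives $f_{l+1}\le\lambda_{\max}(F_{j-l})$. So on $\Omega_j$,
$$f_1\le C\varphi_j^2,\qquad\sum_lf_l\le C\sum_{i=1}^j\varphi_i^2\le Cp\varphi_j,\qquad\sum_lf_l^2\le Cp\varphi_j^3.\tag{13}$$

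Next, $(1-P)RR^T(1-P)=(1-P)(1+H)(1-P)$. Apart from zeros, $M_1+Q$ therefore has the eigenvalues $b_0+f_l$ and $n_2-j$ copies of $b_0$, and $M_2$ has the eigenvalues $f_l(b_0+f_l)$. In particular $\operatorname{tr}M_1=j+\sum f_l$.

Combine this with (13) and $1+b_0\le2h^2n_1/p$. Each of
$$\frac{\varphi_jQ}{n_1},\qquad\frac{M_1}{n_1h\varphi_j},\qquad\frac{M_2}{n_1h^2\varphi_j^3}$$
then has operator norm and squared Frobenius norm at most $C\varphi_j/p$, and trace at most $C$. This proves (11) for $N$. Since $k_j\ge2$, we have $\|(1-N)^{-1}\|=O(1)$, and the bounds for $\tilde N$ follow. ∎

For two segments put
$$g_j=\operatorname{tr}N_jN_j',\qquad\bar g_v=\frac{\Pi}{1-v\Pi},\qquad\gamma_j=(K_jK_j')^{-1/2},\qquad\eta_j=\min(K_j,K_j')^{-1/2}.$$

**Lemma A.5.** *For $j<p$ and $v\in[j,j+1]$:*

1. *$\operatorname{tr}N_j=1+O(K_j^{-1})$;*
2. *$|\operatorname{diag}N_j-\nu|=O(K_j^{-1})$;*
3. *$\Pi$ and $\bar g_v$ are $O(\gamma_j)$, and $g_j=\bar g_v+O(\gamma_j\eta_j)$.*

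*Proof.* We omit the index $j$ within a single step.

*Part 1.* Put $\tau=\operatorname{tr}N$ and $m=\operatorname{tr}N^2$. By (F1) and (11),
$$\delta=\xi^TN\xi-\tau=O(K^{-1/2}),\qquad\hat\delta=\xi^TN^2\xi-m=O(K^{-3/2}).$$
Since $\tau^{[0]}=1$, we have $1/\rho=1/\tau-\delta/\tau^2+O(K^{-1})$. Taking traces in (10) gives
$$\tau_{j+1}-\tau_j=m(1-1/\tau)+(m\delta/\tau^2-\hat\delta/\tau)+O(K^{-2}).$$
The second term is conditionally centred and is $O(K^{-3/2})$.

We treat the coefficients $r=1$ and $r=2$ in turn. The coefficient of $z^r$ in $m(1-1/\tau)$ is $\tau^{[r]}/k_j$, plus $m^{[1]}\tau^{[1]}-(\tau^{[1]})^2/k_j$ when $r=2$. Once the case $r=1$ is proved, this extra part can be absorbed in the remainder.

So $\tau_j^{[r]}$ solves a linear recursion started at zero. Its multipliers are deterministic and satisfy $\prod_{i<l<j}(1+1/k_l)\le K_i/K_j$. Burkholder's inequality, (8) and $\omega_i=\omega_jK_j/K_i$ give
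$$\|\tau_j^{[r]}\mathbf 1_{\Omega_j}\|_q\le\frac{C_q}{K_j}\Big\{\Big(\sum_{i<j}\frac{\omega_i^{2r}}{K_i}\Big)^{1/2}+\sum_{i<j}\frac{\omega_i^r}{K_i}\Big\}\le\frac{C_q\omega_j^r}{K_j}.$$
This proves part 1. It also shows that $\rho$ and $1/\rho$ are $1+O(K^{-1/2})$.

*Part 2.* By (10),
$$N_{j+1}-N_j=-\tilde N(\xi\xi^T-1)\tilde N+(1-1/\rho)\tilde N\xi\xi^T\tilde N-N\tilde N^2 .$$
For fixed real matrices $M,M'$, Minkowski's inequality and the moment bound for linear forms give
$$\big\||\operatorname{diag}(M\xi\xi^TM'^T)|\big\|_q\le C_q\Big(\sum_i|M_{i\cdot}|^2|M'_{i\cdot}|^2\Big)^{1/2}\le C_q\|M\|\|M'\|_F .$$
So the diagonal of the first term is conditionally centred and $O(K^{-3/2})$. The diagonals of the other two terms are $O(K^{-2})$. Sum over the steps, using Burkholder's inequality in Euclidean space and (8).

*Part 3.* If $I=I'$, then
$$p\Pi=y_1(1-z-w+bzw),\qquad1-v\Pi=\frac{n_1-v}{n_1}\Big\{1+\frac{v}{n_1-v}(z+w-bzw)\Big\}.$$
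Both $p\Pi$ and the expression in braces are $O(1)$, so $\Pi$ and $\bar g_v$ are $O(1/K)$. The coefficients of $\Pi$ and of $\bar g_v=\sum_{r\ge1}v^{r-1}\Pi^r$ form positive semidefinite kernels. The Cauchy–Schwarz inequality therefore gives the bound $O(\gamma)$ for any two segments. Also $\bar g_v-\bar g_j=(v-j)\bar g_j\bar g_v$, so it remains to treat $v=j$.

By (10),
$$g_{j+1}=\operatorname{tr}\tilde N\tilde N'-\frac{\xi^T\tilde N\tilde N'\tilde N\xi}{\rho}-\frac{\xi^T\tilde N'\tilde N\tilde N'\xi}{\rho'}+\frac{(\xi^T\tilde N\tilde N'\xi)^2}{\rho\rho'}.$$
By (11), a product of $l$ of the matrices $N,\tilde N,N',\tilde N'$ that involves both segments has trace $O(\gamma\eta^{2l-4})$ and Frobenius norm $O(\gamma\eta^{2l-3})$. Use (F1), part 1 and $\gamma\le\eta^2$. Up to errors $O(\gamma\eta^3)$, the four terms above, with their signs, equal
$$g+\operatorname{tr}N^2N'+\operatorname{tr}NN'^2,\qquad-\operatorname{tr}N^2N',\qquad-\operatorname{tr}NN'^2,\qquad g^2 .$$
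Also $\bar g_{j+1}=\bar g_j+\bar g_j^2+O(\gamma^3)$. So $\varepsilon_j=g_j-\bar g_j$ satisfies
$$\varepsilon_0=0,\qquad\varepsilon_{j+1}=(1+g_j+\bar g_j)\varepsilon_j+O(\gamma_j\eta_j^3).\tag{14}$$
Let $e_j\ge0$ be the constant term of $g_j+\bar g_j$. We bound the coefficients of $\varepsilon_j$ by induction on their total degree.

For nested segments, the constant terms of $g_j$ and $\bar g_j$ both equal $1/\max(k_j,k_j')$. For disjoint segments both vanish.

In the remaining case $I\cup I'=\{1,\dots,n\}$. With $d=|I\cap I'|$, we then have $k_j,k_j'\ge d+p-j$ and $\operatorname{tr}QQ'\le d$. Both constant terms are at most $d/(k_jk_j')$, so $\sum_je_j\le2$. Now (14) and (8) give the bound in degree zero.

Consider the coefficient of $z^rw^{r'}$ with $r+r'\ge1$. By induction, the contributions of lower coefficients of $\varepsilon_j$ to (14) are $O(\gamma^2\eta)$ and can be absorbed in the remainder. With $\bar k_j=\max(k_j,k_j')$ we have $e_j\le2/\bar k_j$, and hence
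$$\prod_{i<l<j}(1+e_l)\le(\bar k_i/\bar k_j)^2 .$$
This growth is offset by the weights, because
$$\gamma_i\omega_i^r\omega_i'^{r'}\le(\bar k_j/\bar k_i)^{1+r+r'}\,\gamma_j\omega_j^r\omega_j'^{r'} .$$
Since $\sum_{i<j}\eta_i^3\le8\eta_j$, solving (14) completes the induction. ∎

Let $K_j(t)$ be the smaller of the values of $K_j$ for the two segments of $t$.

**Proposition A.6.** *There are martingale differences $d_j(t)$, $0\le j<p$, for the column filtration, and deterministic positive semidefinite kernels $V_j$, with the following properties. The kernels satisfy $\sum_jV_j(s,t)=\operatorname{Cov}(Z(s),Z(t))$ and $V_j(t,t)\le C/K_j(t)$. With $\mathcal M(t)=\sum_jd_j(t)$, for every $q$,*
$$\mathbb P\{|\tilde T(t)-\mathcal M(t)|>K_p(t)^{-1/4}\}\le C_qK_p(t)^{-q},\tag{15}$$
$$\|d_j(t)\|_q\le C_qK_j(t)^{-1/2},\tag{16}$$
$$\|\mathbb E_jd_j(s)d_j(t)-V_j(s,t)\|_q\le C_q\{K_j(s)K_j(t)\min(K_j(s),K_j(t))\}^{-1/2}.\tag{17}$$

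*Proof.* Let $\delta_j=\xi^TN_j\xi-\operatorname{tr}N_j$. By (F1) and Lemma A.5, for any two segments,
$$\mathbb E_j\delta_j\delta_j'=\int_j^{j+1}\{2\bar g_v+(\kappa-2)\Pi\}\,dv+O(\gamma_j\eta_j).\tag{18}$$
With $\tau$ and $m$ as in the last proof,
$$\log\det(1-N_j)=-\tau-m/2+O(K_j^{-2}),\qquad\rho_j=\tau+m+\delta_j+O(K_j^{-3/2}).$$
Since $\tau=1+O(K_j^{-1})$, (10) gives
$$\log\Delta_{j+1}-\log\Delta_j=-1+\delta_j+\tfrac12(m-\delta_j^2)+O(K_j^{-3/2}).$$
By Burkholder's inequality and (8), $\sum_j(\delta_j^2-\mathbb E_j\delta_j^2)=O(K_p^{-1/2})$. Sum over $j$, using Lemma A.5 and (18) with $I'=I$ and $w=z$. Writing $\Pi_0=\langle\nu,\nu\rangle$, we obtain
$$\log\Delta_p=-p+\sum_j\delta_j+\tfrac12\log(1-p\Pi_0)-\tfrac12(\kappa-2)p\Pi_0+O(K_p^{-1/2}).\tag{19}$$

On the other hand, the definition of $\Delta_p$ gives
$$\log\Delta_p=\log\det S_I+\log\det\{1+\zeta_p(F_p-1)\}+p\phi,\qquad\phi=\log\varsigma_p+\frac1p\sum_i\log(1-p\nu_i).$$
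By (12), $\zeta_p=(z+az^2)/\varphi$. So $\mathcal L_I\zeta_p=0$ and $\mathcal L_I\zeta_p^2=-2$, which yields $\mathcal L_I\log\Delta_p=U_I+p\mathcal L_I\phi$.

Direct expansion gives $\phi^{[1]}=-y_1$ and $2\phi^{[2]}=2y_1+y_2-y_1^2-2y_1y_2-y_1\varphi$. Hence $-\mathcal L_I\phi=\varphi^2(h^2\varphi+y_1^2)$. Also,
$$p\Pi_0=y_1(1-z)^2+y_2z^2,\qquad\tfrac12\log(1-p\Pi_0)=\text{const}+y_1\varphi z-\tfrac12(y_1^2+h^2)\varphi^2z^2 .$$
Applying $\mathcal L_I$ to (19) therefore produces the centring (1).

If $Y=O(\epsilon)$ at any step, then on the relevant event $\mathcal L_IY$ has $L^q$ norm at most $C_q\epsilon h^2\varphi^4\le C_q\epsilon\sigma(t)$, by Lemma A.2. Thus
$$\Big\|\Big(U_I-\mu_I-\sum_j\mathcal L_I\delta_j\Big)\mathbf 1_{\Omega_p}\Big\|_q\le C_q\sigma(t)K_p^{-1/2}.$$
Let $d_j(t)$ be the sum of $\mathbf 1_{\Omega_j}\mathcal L_I\delta_j/\sigma(t)$ over the two segments of $t$. Then (15) follows from (9) and Markov's inequality, and (16) follows from (F1) and (11).

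To define $V_j(s,t)$, apply $\mathcal L_I\mathcal L_{I'}/\{\sigma(s)\sigma(t)\}$ to the integral in (18), and sum over the four pairs of segments. The integrand equals $\kappa\Pi+2\sum_{r\ge2}v^{r-1}\Pi^r$, so $V_j$ is positive semidefinite. Its sum over $j$ is given by (5), and its diagonal is bounded by Lemma A.5.

On the events $\Omega_j$, (17) follows from (18). Outside them, the difference in (17) is at most $C\{K_j(s)K_j(t)\}^{-1/2}$ deterministically, and (9) applies. ∎

**Lemma A.7.** *Let $\mathcal S\subset\mathcal T(p+1)$ and $K_*=\min_{\mathcal S}K_p(t)$. If $\Phi$ is $B$-smooth on $\mathbb R^{\mathcal S}$, then*
$$|\mathbb E\Phi(\tilde T)-\mathbb E\Phi(Z)|\le CB^3K_*^{-1/4}.$$

*Proof.* Let $m_j=\min_{\mathcal S}K_j(t)$. This minimum is attained at the same $t$ for all $j$. Since $K_j(t)\asymp\min(p,t-j,n-t-j)$ and $n\le p^{c_*}$,
$$\sum_{t\in\mathcal S}K_j(t)^{-q}\le C_qm_j^{c_*-q}\qquad(q>c_*).\tag{20}$$
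By (15) and (20), replacing $\tilde T$ by $\mathcal M$ costs at most $CBK_*^{-1/4}$.

Let $d_j^*$ be independent centred Gaussian vectors with covariances $V_j$, independent of $X$. Replace $d_j$ by $d_j^*$ one index at a time, expanding about $\sum_{i<j}d_i+\sum_{i>j}d_i^*$. The linear terms have mean zero, so step $j$ costs at most
$$B^2\,\mathbb E\max_{s,t}|\mathbb E_jd_j(s)d_j(t)-V_j(s,t)|+B^3\,\mathbb E\max_t|d_j(t)|^3+B^3\,\mathbb E\max_t|d_j^*(t)|^3 .$$
Bound each maximum by an $\ell^{2q}$ norm with $q=6c_*$. By (16), (17) and (20), the cost is at most $CB^3m_j^{-5/4}$. Summing with (8) proves the lemma. ∎

## B Proof of Main Results

### Proof of Theorem 3.1

*Step 1: finite-dimensional distributions.* Take finitely many sequences $t_l$ with $t_l/n\to v_l\in[t_0,1-t_0]$. For uniformly bounded entries, Lemma A.7 shows that $(\tilde T(t_l))_l$ converges in law to $(Z_y(v_l))_l$.

A general entry, with third moment $m_3$, can be matched to four moments by a uniformly bounded variable. Put $d=1+\kappa-m_3^2\ge1$. With probability $1/d$ take the centred two-point law on the roots of $x^2-m_3x-d$, and otherwise take zero.

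Let $\Phi$ be smooth with compact support. We replace the entries by their bounded versions, one at a time, in
$$\Psi=\Phi\big((\tilde T(t_l))_l\big)\,\mathbf 1\big(\max|x_{ij}|\le\sqrt n\big).$$
Regard $\Psi$ as a function of the entry $x$ being replaced. If another entry exceeds $\sqrt n$ in modulus, this function is zero.

Otherwise, apply Lemma A.1 with the bounded variable in that position. Outside an event of probability $O(n^{-3})$ determined by the other entries, the matrix with $x=0$ has norm at most $C\sqrt n$, and its relevant segments have smallest singular values at least $c\sqrt n$. Bounds of this form persist for $|x|\le c\sqrt n/2$.

In that range, the first two derivatives of $S_I$ in $x$ have rank at most two, and norms $O(n^{-1/2})$ and $O(n^{-1})$. Higher derivatives vanish. Hence $|\partial_x^rT|\le Cn^{-r/2}$ for $1\le r\le5$.

Since $\Psi$ is bounded, it differs from its fourth-order Taylor polynomial at zero by at most $Cn^{-2}x^4\min(1,|x|/\sqrt n)$, for all real $x$. By Assumption 3.1 the expectations of these errors sum to $o(1)$, and the indicator in $\Psi$ equals one with probability tending to one. This proves the claim.

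*Step 2: truncation.* Truncate the entries at $\sqrt n$ and then standardise them. Truncation changes $X$ with probability $o(1)$. Standardisation changes it by a matrix whose expected squared Frobenius norm is at most
$$Cn^{-2}\sum_{i,j}\mathbb E\,x_{ij}^4\mathbf 1(|x_{ij}|>\sqrt n)\to0 .$$
Under the singular value bounds of Step 1, the gradient of $T(t)$ in $X$ has bounded Frobenius norm. So the process changes by $o_P(1)$ uniformly. We may assume that the entries are standardised, are at most $2\sqrt n$ in modulus, and have bounded fourth moments. The conclusion of Step 1 still holds.

Let $\Omega$ be the event that $\|X\|\le C\sqrt n$, and that the first and the last $\lfloor nt_0\rfloor$ rows each have smallest singular value at least $c\sqrt n$, even after any two rows are deleted. By Lemma A.1 we can arrange that $\mathbb P(\Omega^c)\le Cn^{-20}$.

Put
$$W_t=\sum_{i\le t}x_ix_i^T+z\sum_{i>t}x_ix_i^T .$$
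Let $f(t)\in\mathbb R^4$ consist of the two nonconstant coefficients of $\log\det W_t$ and their time-reversed versions, multiplied by $\mathbf 1_\Omega$. On $\Omega$ we have $T(t)=2p+\langle\vartheta(t/n),f(t)\rangle$, for a fixed Lipschitz function $\vartheta$.

Quantities computed with rows deleted are multiplied by the indicator of the corresponding singular value bounds for the remaining rows. All the quantities used below are then $O(n)$. Changing between these indicators costs $O(n^{-4})$ in $L^4$, and we suppress this error.

*Step 3: the influence of one row.* Let $\mathbb E^i$ integrate out row $i$, and put $\nabla_i=1-\mathbb E^i$. We claim that, for candidates $r<s$,
$$\big\|\mathbb E^i|\nabla_if(s)|^2\big\|_2\le C/n,\tag{21}$$
$$\mathbb E|\nabla_i\{f(s)-f(r)\}|^2\le C(s-r)/n^2\qquad(i\notin(r,s]),\tag{22}$$
$$\big\|(\mathbb E^s-\mathbb E)\{f(s)-f(s-1)\}\big\|_2\le C/n.\tag{23}$$
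By symmetry it suffices to treat $\log\det W_s$. Let $J_s$ be the inverse of $W_s$ with row $i$ deleted. Its coefficients have norm $O(1/n)$. Row $i$ enters $\log\det W_s$ only through
$$\log(1+e\,x_i^TJ_sx_i),\qquad e\in\{1,z\}.$$
The map $v\mapsto\log(1+ev)$ has bounded first and second derivatives on bounded sets of series with $v^{[0]}\ge0$. Replacing the quadratic form by $\operatorname{tr}J_s$ and using (F1) gives (21).

For (22), put $M=J_s-J_r$. Its coefficients have rank $O(s-r)$ and norm $O(1/n)$. Replacing both quadratic forms by their traces changes the difference of the logarithms by at most
$$C|x_i^TMx_i-\operatorname{tr}M|+C|\operatorname{tr}M|\,|x_i^TJ_rx_i-\operatorname{tr}J_r| .$$
By (F1) this has second moment $O((s-r)/n^2)$.

For (23), take $i=s$. The increment is $\log\{(1+v)/(1+zv)\}$ at $v=x_s^TJ_sx_s$. By Taylor's theorem and (F1), its expectation over $x_s$ is its value at $v=\operatorname{tr}J_s$, up to $O(1/n)$.

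Any other row $x$ enters $\operatorname{tr}J_s$ through $-e\,x^TJ^2x/(1+e\,x^TJx)$, where $J$ has both rows deleted. By (F1) this has conditional variance $O(n^{-3})$. The Efron–Stein inequality gives $\operatorname{Var}(\operatorname{tr}J_s)=O(n^{-2})$ coefficientwise, which proves (23).

*Step 4: tightness.* Put $\bar f=f-\mathbb Ef$. By (21) and the Efron–Stein inequality, $\|\bar f(t)\|_2\le C$. Fix $r<s<t$, and let
$$\delta=(t-r)/n,\qquad Y_1=\bar f(s)-\bar f(r),\qquad Y_2=\bar f(t)-\bar f(s).$$
Let $\mathbb E^{(1)}$ and $\mathbb E^{(2)}$ integrate out the rows in $(r,s]$ and $(s,t]$, respectively. Define
$$Y_1'=\mathbb E^{(2)}(1-\mathbb E^{(1)})Y_1,\qquad Y_2'=\mathbb E^{(1)}(1-\mathbb E^{(2)})Y_2 .$$
By (22) and the Efron–Stein inequality, $\|(1-\mathbb E^{(2)})Y_1\|_2\le C\delta$. By (23), $\|\mathbb E^{(1)}Y_1\|_2\le C\delta$. So $\|Y_1-Y_1'\|_2\le C\delta$, and the same holds for $Y_2$.

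Given the rows outside $(r,t]$, the variables $Y_1'$ and $Y_2'$ are independent. By (21) and the conditional Efron–Stein inequality, their conditional second moments have $L^2$ norm $O(\delta)$. Hence $\mathbb E|Y_1'|^2|Y_2'|^2\le C\delta^2$, and
$$\mathbb P\{\min(|Y_1|,|Y_2|)\ge\lambda\}\le C\delta^2(\lambda^{-2}+\lambda^{-4}).$$
Since $\vartheta$ is Lipschitz, the same bound holds for the increments of $\bar T(t)=\langle\vartheta(t/n),\bar f(t)\rangle$.

On $\Omega$, the difference between $T(t)-\mu(t)$ and $\bar T(t)$ is deterministic. Along any sequence with $t/n$ convergent, the first has a centred normal limit by Step 1, and the second is centred and bounded in $L^2$. The difference is therefore bounded, and by uniform integrability it tends to zero. Since the sequence was arbitrary, it tends to zero uniformly in $t$.

The bounded process $\arctan\bar T(\lfloor nv\rfloor)$ satisfies the increment bound with right side $C\delta^2\lambda^{-4}$, for all $\lambda>0$. If three values of $v$ span less than $1/n$, one of the two increments vanishes. Theorem 13.5 of Billingsley (1999) and Step 1 now give weak convergence of this process. The limit is continuous by Lemma A.2, so $\bar T(\lfloor nv\rfloor)$ converges as well. Finally, $\sigma(\lfloor nv\rfloor)$ converges uniformly to a positive continuous function. This proves the process limit. Applying it on a slightly larger interval gives the statement about the maximum. ∎

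### Proof of Theorem 3.2

Apply Lemma A.7 with $\mathcal S=\mathcal T(\ell)$, so that $K_*\ge\frac12\min(p,\ell-p)$. By (F3), for $0<\epsilon\le1$,
$$d_n(\ell)\le C\epsilon\sqrt{\log n}+C\epsilon^{-3}(\log n)^3K_*^{-1/4}.$$
Take $\epsilon=K_*^{-1/16}(\log n)^{5/8}$. This gives (3), which is trivial if $\epsilon>1$.

Let $\ell_1=p+\lceil\log^{20}n\rceil$. By (3), $d_n(\ell)\to0$ uniformly over $\ell\ge\ell_1$. At $\ell_1$ we have $L\asymp\log n$. By Lemma A.3 and (3), the maxima of both $Z$ and $\tilde T$ over $\mathcal T(\ell_1)$ are $(1+o_P(1))\sqrt{2\log\log n}$.

It therefore suffices to show that both maxima over $p<t<\ell_1$ are $o_P(\sqrt{\log\log n})$. The other end is symmetric. Then, with probability tending to one, neither maximum depends on the choice of $\ell\le\ell_1$.

This range is covered by $O(\log\log n)$ unit intervals in $u$. For $Z$ the claim follows from Lemma A.2 and (F2).

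For distinct $s,t$ in the range, put $k=\min(s,t)-p$. The Burkholder–Rosenthal inequality, (16), (17) and (8) give $\|\mathcal M(t)\|_8\le C$ and
$$\|\mathcal M(t)-\mathcal M(s)\|_8\le C|u(t)-u(s)|^{1/2}+Ck^{-1/4}.$$
Since $|u(t)-u(s)|\ge c/k$, (F2) applies with exponent $1/4$. Thus $\max|\mathcal M|=O_P((\log\log n)^{1/8})$ on this range. By (15), with probability at least $1-C/R$ we have $|\tilde T(t)-\mathcal M(t)|\le2$ for all $p+R<t<\ell_1$.

It remains to treat $1\le t-p\le R$, for fixed $R$. Lemma A.1 with small $\epsilon$ shows that $\max_{i\le p}\lambda_{\max}(F_i)/\varphi_i^2=O_P(1)$ for both segments. The argument for (13) then gives $T(t)=O_P(p^4)$. Also $\mu(t)=O(p^4)$, and $\sigma(t)\ge c(p/R)^4$ by Lemma A.2. So these finitely many values of $\tilde T$ are $O_P(1)$. Letting $R\to\infty$ completes the proof. ∎

### Proof of Theorem 3.3

Lemma A.3 gives (4) for $Z$, and Theorem 3.2 transfers it to $\tilde T$. ∎
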